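# NECESSITY OF COMPACTNESS IN THE SUBDIFFERENTIAL CHAIN RULE AND THE STRUCTURE OF STRICTLY COMPACTLY LIPSCHITZIAN MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a locally Lipschitzian mapping between Banach spaces. We prove that the chain rule for Clarke's or Ioffe's subdifferential holds at a point for all continuous convex outer functions if and only if $F$ is strictly Lipschitzian there. In Asplund spaces the same is true for the limiting Fréchet $\epsilon$-subdifferential. For general $F$, the Clarke and limiting Fréchet rules hold with an error. The least error is equivalent, up to universal constants, to a measure of noncompactness of the difference quotients. We also prove that a Banach space $Y$ has the compact approximation property if and only if every strictly compactly Lipschitzian mapping into $Y$ is locally a Lipschitzian mapping followed by a mapping with a compact strict derivative at the reference point.

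*Mathematics Subject Classification.* 49J52, 46B28, 46G05, 90C30.

*Key words and phrases.* Chain rule, limiting Fréchet $\epsilon$-subdifferential, strictly Lipschitzian mapping, measure of noncompactness, compact approximation property.

## 1. Preliminaries

For a Lipschitzian mapping $F$ with values in an infinite dimensional space, the chain rule

$$\partial(g\circ F)(\bar x)\subset\bigcup_{y^*\in\partial g(F(\bar x))}\partial(y^*F)(\bar x)\tag{1.1}$$

is usually proved under a compactness hypothesis on the difference quotients of $F$. This hypothesis goes back to Thibault [21], and its sequential form is called the strict Lipschitz property (see [22]). It yields (1.1) for Ioffe's approximate subdifferential in Banach spaces [14] and for the limiting Fréchet subdifferential in Asplund spaces [17].

Ngai, Luc and Théra [18] obtained the rule for limiting Fréchet $\epsilon$-subdifferentials and introduced the smaller class of strictly compactly Lipschitzian mappings. Their general example is a composition $G\circ F_0$, where $F_0$ is Lipschitzian and $G$ has a compact strict derivative. This raises two questions. Is the compactness hypothesis imposed by the chain rule itself? Does the new class contain anything besides these compositions?

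We answer both. The strict Lipschitz property is *necessary* for (1.1) to hold for all convex $g$, with no assumption on the target space. When the property fails, an $\epsilon$-subdifferential chain rule survives for Lipschitzian $g$, and we determine the least possible error up to universal constants (Theorem 3.2). The compositions $G\circ F_0$ exhaust the strictly compactly Lipschitzian mappings into $Y$ exactly when $Y$ has the compact approximation property (Theorem 4.1).

We know of no earlier converse to (1.1). The closest results are of two kinds.

- Both classes are characterized by Fréchet normals in [18, Proposition 3.4] for reflexive targets. In [16, Section 3.1.3] this is extended to targets with weak\* sequentially compact dual ball. Proposition 3.5 identifies all targets for which it holds.
- Bachir [2] characterized limited linear operators by the differentiability of their compositions with convex functions. Nonlinear results of this type are in [3].

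Our outer functions are suprema of affine functions, as in Borwein and Fabian [4]. For arbitrary targets we need a quantitative, localized statement of Josefson–Nissenzweig type [13], [19], which we prove by adapting the method of Hagler and Johnson [10].

Section 2 contains this statement and the construction of the outer function. Section 3 treats the chain rule and Section 4 the factorization. Section 5 gives applications to superposition operators and to optimality conditions.

Throughout, $X$ and $Y$ are real Banach spaces with closed unit balls $B_X$ and $B_Y$, and $B^*$ is the unit ball of $X^*$. The mapping $F:X\to Y$ is Lipschitzian near $\bar x$, and $\bar y=F(\bar x)$. We write $\operatorname{lip}F(\bar x)$ for the infimum of its Lipschitz constants on neighbourhoods of $\bar x$. For a bounded set $K\subset Y$, put

$$\chi(K)=\inf\{r>0: K\subset A+rB_Y\text{ for some finite }A\subset Y\}.$$

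For a nonempty bounded set $D\subset X$ and small $\delta>0$, put

$$Q_\delta(F,D)=\Big\{\frac{F(x+tv)-F(x)}t:\ \|x-\bar x\|\le\delta,\ 0<t\le\delta,\ v\in D\Big\},$$

$$\chi(F,D)=\lim_{\delta\downarrow0}\chi(Q_\delta(F,D)),\qquad\kappa(F)=\sup_{\|v\|\le1}\chi(F,\{v\}).$$

One has $\chi(F,D)=0$ if and only if every sequence $y_n\in Q_{\delta_n}(F,D)$ with $\delta_n\downarrow0$ has a norm convergent subsequence. In the terminology of [18], therefore:

- $F$ is *strictly Lipschitzian* at $\bar x$ if and only if $\kappa(F)=0$;
- $F$ is *strictly compactly Lipschitzian* at $\bar x$ if and only if $\chi(F,B_X)=0$.

Let $f$ be a real function, Lipschitzian near $\bar x$. We denote by $\partial^Ff$, $\hat\partial f$, $\hat\partial_\epsilon f$, $\partial_Af$ and $\partial_Cf$ its Fréchet, limiting Fréchet, limiting Fréchet $\epsilon$-, approximate and Clarke subdifferentials. Clarke's derivative $f^\circ(\bar x;\cdot)$ is the support function of $\partial_Cf(\bar x)$ [6], and $\partial_Cf(\bar x)=\overline{\rm co}^*\partial_Af(\bar x)$ [11]. For a continuous convex function $g$, the sets $\hat\partial g$, $\partial_Ag$ and $\partial_Cg$ equal the convex subdifferential $\partial g$. Put

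$$|f|_D=\lim_{\delta\downarrow0}\ \sup\{|q|:q\in Q_\delta(f,D)\}.$$

Then

$$|f|_{B_X}=\operatorname{lip}f(\bar x),\qquad|f|_{\{v\}}=\max\{|\langle x^*,v\rangle|:x^*\in\partial_Cf(\bar x)\}.\tag{1.2}$$

When $X$ is Asplund we use the following facts (see [16], [17], [18]). The ball $B^*$ is weak\* sequentially compact, and

$$\hat\partial_\epsilon f(\bar x)=\hat\partial f(\bar x)+\epsilon B^*,\qquad\partial_Cf(\bar x)=\overline{\rm co}^*\hat\partial f(\bar x).\tag{1.3}$$

*Fuzzy sum rule* (Fabian [9]). Let $f_1$ be Lipschitzian near $x$, let $f_2$ be lower semicontinuous, and let $x^*\in\partial^F(f_1+f_2)(x)$ and $\gamma>0$. There are $x_i$ with $\|x_i-x\|\le\gamma$ and $|f_i(x_i)-f_i(x)|\le\gamma$, and $x_i^*\in\partial^Ff_i(x_i)$, such that $\|x^*-x_1^*-x_2^*\|\le\gamma$.

*Mean value inequality.* Let $f$ be Lipschitzian near the segment $[x,x+tv]$, where $t>0$, and let $\gamma>0$. There are $u$ within $\gamma$ of the segment and $x^*\in\partial^Ff(u)$ with $\langle x^*,v\rangle\ge(f(x+tv)-f(x))/t-\gamma$.

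Finally, we need Rosenthal's combinatorial theorem [20]. A sequence of pairs $(A_n,B_n)$ of disjoint sets is *convergent* if no point belongs both to infinitely many $A_n$ and to infinitely many $B_n$. If it has no convergent subsequence, then it has an *independent* subsequence. This means that $\bigcap_{n\in I}A_n\cap\bigcap_{n\in J}B_n\ne\emptyset$ for all disjoint finite sets $I,J$ of indices of the subsequence.

## 2. Noncompact sets of difference quotients

Let $K_1\supset K_2\supset\cdots$ be nonempty bounded subsets of $Y$. For $y^*\in Y^*$ and a bounded sequence $b=(b_n)$ in $Y^*$, set

$$\sigma_m(y^*)=\sup_{y\in K_m}|\langle y^*,y\rangle|,\qquad a(b)=\inf_m\liminf_n\sigma_m(b_n),$$

$$\lambda_m(b)=\sup_{y\in K_m}\limsup_n|\langle b_n,y\rangle|,\qquad\lambda(b)=\inf_m\lambda_m(b).$$

We want a sequence whose uniform size $a(b)$ exceeds its pointwise size $\lambda(b)$. A weak\* null sequence with $a(b)>0$ need not exist: take for $K_m$ the unit ball of $c_0$ inside $\ell_\infty$ (see [5]).

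**Lemma 2.1** *Suppose that $\chi(K_m)>c>0$ for all $m$. There is a sequence $b$ in $B_{Y^*}$ with*

$$a(b)-3\lambda(b)\ge2^{-7}c.$$

*If $Y$ is a Hilbert space, there is a weakly null sequence $b$ in $B_{Y^*}$ with $a(b)\ge c$.*

**Proof.** We may assume that $c=1$. A bounded set within distance $1$ of a finite dimensional subspace has $\chi\le1$. Hence we can choose $y_n\in K_n$ at distance greater than $1$ from $\operatorname{span}\{y_k:k<n\}$. Take $e_n\in B_{Y^*}$ vanishing on this span, with $\langle e_n,y_n\rangle>1$. In a Hilbert space the Gram–Schmidt vectors have these properties, which proves the last assertion. In general, evaluation at $y_k$ gives

$$\sigma_m(e_k-e_n)>1\qquad(m\le k<n).\tag{2.1}$$

*Step 1.* Suppose that for some $m$ and some subsequence $(f_n)$ of $(e_n)$,

$$\limsup_n\langle f_n,y\rangle-\liminf_n\langle f_n,y\rangle\le\tfrac14\quad\text{for all }y\in K_m.\tag{2.2}$$

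Then $b_n=(f_{2n}-f_{2n+1})/2$ satisfies $a(b)\ge1/2$ and $\lambda(b)\le1/8$, and we are done. Assume from now on that (2.2) fails for every $m$ and every subsequence.

*Step 2.* Fix $m$ and a subsequence $(f_n)$. For each integer multiple $r$ of $1/8$, consider

$$A_n^r=\{y\in K_m:\langle f_n,y\rangle<r\},\qquad B_n^r=\{y\in K_m:\langle f_n,y\rangle>r+\tfrac18\}.$$

Only finitely many $r$ matter, since $K_m$ is bounded. A subsequence along which all these pairs converge would satisfy (2.2). So, for some $r$ and some subsequence, the pairs have no convergent subsequence. By Rosenthal's theorem we may take them to be independent.

Given finitely many nonzero scalars $c_n$, choose $y,y'\in K_m$ with $y\in B_n^r$, $y'\in A_n^r$ when $c_n>0$, and the other way round when $c_n<0$. Then $\langle\sum c_nf_n,y-y'\rangle\ge\frac18\sum|c_n|$. Diagonalizing over $m$, we obtain a subsequence $f=(f_n)$ such that

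$$\sigma_m\Big(\sum_{n\ge m}c_nf_n\Big)\ge\frac1{16}\sum_{n\ge m}|c_n|\tag{2.3}$$

for all $m$ and all finitely supported $(c_n)$.

*Step 3.* A *block* of a sequence $b$ is a sequence $b_n'=\sum_{i\in I_n}c_ib_i$, where $I_1<I_2<\cdots$ are finite sets and $\sum_{i\in I_n}|c_i|=1$. Passing to a block does not increase $\lambda$, and changing finitely many terms does not affect it.

By (2.3), every block $b$ of $f$ has $a(b)\ge1/16$. If one of them has $\lambda(b)\le1/64$, we are done. Assume therefore that every block of $f$ has $\lambda>1/64$.

Let $\lambda_*(b)$ be the infimum of $\lambda$ over the blocks of $b$. Starting with $b^0=f$, choose a block $b^j$ of $b^{j-1}$ with $\lambda(b^j)\le\lambda_*(b^{j-1})+1/j$. Choose a term $p_j$ of $b^j$, so far out that $(p_n)_{n\ge j}$ is a block of $b^j$ for every $j$. If $h$ is a block of $p$, then a tail of $h$ is a block of $b^{j-1}$, so

$$\lambda(h)\ge\lambda(b^j)-1/j\ge\lambda(p)-1/j\quad\text{for all }j.$$

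Thus all blocks $h$ of $p$ have the same value $\lambda(h)=\lambda(p)=:\theta>1/64$.

*Step 4.* We construct $u_k\in K_k\cup(-K_k)$ and infinite sets $N_s\subset\mathbb N$, indexed by $s\in\{-1,1\}^k$, such that

$$N_s\subset N_{(s_1,\dots,s_{k-1})},\qquad s_k\langle p_n,u_k\rangle>\theta/2\quad(n\in N_s).$$

Start with $N_\emptyset=\mathbb N$ and suppose that level $k-1$ has been constructed. Put $\gamma=2^{-k-2}\theta$ and take $m\ge k$ with $\lambda_m(p)<\theta+\gamma$. For $j\in\mathbb N$ and $s\in\{-1,1\}^k$, choose distinct indices $n(s,j)\in N_{(s_1,\dots,s_{k-1})}$, with those for $j$ preceding those for $j+1$. The sequence

$$h_j=2^{-k}\sum_ss_kp_{n(s,j)}$$

is a block of $p$, so $\lambda_m(h)\ge\theta$. Hence there are $u_k\in K_m\cup(-K_m)$ and an infinite set $J$ with $\langle h_j,u_k\rangle>\theta-\gamma$ for $j\in J$. After removing finitely many $j$, we also have $|\langle p_{n(s,j)},u_k\rangle|<\theta+\gamma$ for all $s$. Therefore

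$$s_k\langle p_{n(s,j)},u_k\rangle>2^k(\theta-\gamma)-(2^k-1)(\theta+\gamma)>\theta/2\qquad(j\in J).$$

Set $N_s=\{n(s,j):j\in J\}$.

*Step 5.* Testing with $p_n$, where $n\in N_s$ and $s_k$ is the sign of $c_k$, gives

$$\Big\|\sum c_ku_k\Big\|\ge\frac\theta2\sum|c_k|.$$

Let $r_k$ be the Rademacher functions. The formula $Tu_k=\frac\theta2r_k$ defines an operator of norm at most one from $\operatorname{span}\{u_k\}$ into $L^\infty[0,1]$. Since $L^\infty$ is $1$-injective, $T$ extends to $Y$ with the same norm. The functionals $\langle b_n,y\rangle=\int_0^1r_n\,Ty$ lie in $B_{Y^*}$, and they are weak\* null by Bessel's inequality. Moreover $\langle b_n,u_n\rangle=\theta/2>2^{-7}$. Thus $\lambda(b)=0$ and $a(b)>2^{-7}$. △

The next result turns such a sequence into a convex function.

**Proposition 2.2** *Let $K_m=Q_{\delta_m}(F,D)$ with $\delta_m\downarrow0$. Let $b$ be a sequence in $B_{Y^*}$ with $a:=a(b)>\lambda:=\lambda(b)$. There is a convex function $g$ on $Y$, with Lipschitz constant $2$, such that*

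$$|g\circ F|_D\ge a-\lambda,\qquad|y^*F|_D\le2\lambda\quad\text{for all }y^*\in\partial g(\bar y).$$

*If $b$ is weak\* null, then $g$ can be chosen with Lipschitz constant $1$ and $\partial g(\bar y)=\{0\}$.*

**Proof.** After passing to a subsequence, we can choose

$$y_n=\frac{F(x_n+t_nv_n)-F(x_n)}{t_n}\in K_n\quad\text{with}\quad|\langle b_n,y_n\rangle|>a-1/n,$$

where $\|x_n-\bar x\|\le\delta_n$, $0<t_n\le\delta_n$ and $v_n\in D$. Let $Y_0$ be a separable subspace containing $\bar y$ and all the points $F(x_n+tv_n)$ with $0\le t\le t_n$. We may assume that $(b_n)$ converges pointwise on $Y_0$.

Let $b_\infty$ be a weak\* cluster point of $(b_n)$ and put $z_n=b_n-b_\infty$. Since $\sigma_m(b_\infty)\le\lambda_m(b)$, we have

$$z_n\to0\text{ pointwise on }Y_0,\qquad\lambda_m(z)\le2\lambda_m(b),\qquad\liminf_n|\langle z_n,y_n\rangle|\ge a-\lambda.$$

Discarding finitely many terms, choose $0<c_n<|\langle z_n,y_n\rangle|$ with $\liminf c_n\ge a-\lambda$.

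The Lipschitzian function $\psi_n(t)=\langle z_n,F(x_n+tv_n)-\bar y\rangle$ satisfies $|\psi_n'|>c_n$ on a subset of $(0,t_n)$ of positive measure. Its zeros in this subset are isolated zeros, so there are only countably many. Hence there is $\tau_n\in(0,t_n)$ with $|\psi_n'(\tau_n)|>c_n$ and $\psi_n(\tau_n)\ne0$. Put

$$u_n=x_n+\tau_nv_n,\qquad w_n=F(u_n)-\bar y,\qquad\alpha_n=\langle z_n,w_n\rangle.$$

Changing the sign of $z_n$ if necessary, we have $\alpha_n>0$. Since $w_n\in Y_0$ and $w_n\to0$, a further subsequence satisfies

$$\|w_n\|<\alpha_k/4,\qquad|\langle z_n,w_k\rangle|<\alpha_k/4\qquad(k<n).\tag{2.4}$$

Define

$$A_k(y)=\langle z_k,y-\bar y\rangle-\alpha_k/2,\qquad g=\max\{0,\sup_kA_k\}.$$

The function $g$ is convex, has Lipschitz constant $2$, and vanishes at $\bar y$. At the point $F(u_n)$ we have $A_n=\alpha_n/2$, while (2.4) gives $A_k<0$ for $k<n$ and $A_k<\alpha_n/4$ for $k>n$. Thus $g=A_n$ near $F(u_n)$. It follows that the derivative of $t\mapsto g(F(u_n+tv_n))$ at $0$ has absolute value greater than $c_n$. As $u_n\to\bar x$, this gives $|g\circ F|_D\ge a-\lambda$.

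Fix $y\in Y$ and $N\in\mathbb N$. For small $t>0$, the numbers $A_k(\bar y+ty)$ with $k<N$ are negative. Hence $g(\bar y+ty)\le t\sup_{k\ge N}|\langle z_k,y\rangle|$. Every $y^*\in\partial g(\bar y)$ therefore satisfies

$$|\langle y^*,y\rangle|\le\limsup_k|\langle z_k,y\rangle|\qquad(y\in Y).$$

So $|y^*F|_D=\lim_m\sigma_m(y^*)\le2\lambda$. If $b$ is weak\* null, then $b_\infty=0$ and the last assertion follows. △

## 3. The chain rule and its converse

We first compare the two sides of the chain rule along an arbitrary bounded set of directions.

**Theorem 3.1** *Let $X$ and $Y$ be Banach spaces, let $F$ be Lipschitzian near $\bar x$, and let $D\subset X$ be nonempty and bounded.*

*(a) If $g$ is Lipschitzian near $\bar y$ with constant $\ell$, then*

$$|g\circ F|_D\le\sup_{y^*\in\partial_Cg(\bar y)}|y^*F|_D+2\ell\,\chi(F,D).$$

*(b) If $0<c<\chi(F,D)$, there is a convex function $g$ with Lipschitz constant $1$ such that*

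$$|g\circ F|_D\ge\sup_{y^*\in\partial g(\bar y)}|y^*F|_D+2^{-8}c.$$

**Proof.** (a) Let $x_n\to\bar x$, $t_n\downarrow0$ and $v_n\in D$. Let $y_n$ and $q_n$ be the corresponding difference quotients of $F$ and of $g\circ F$. Fix $r>\chi(F,D)$. Passing to a subsequence, we may assume that $q_n$ tends to its upper limit and that $\|y_n-y\|\le r$ for some $y\in Y$. Choose $y^*\in\partial_Cg(\bar y)$ with $\langle y^*,y\rangle=g^\circ(\bar y;y)$. Since $\|y^*\|\le\ell$,

$$\lim q_n\le g^\circ(\bar y;y)+\ell r\le\liminf\langle y^*,y_n\rangle+2\ell r.\tag{3.1}$$

Apply this to $g$ and to $-g$, and let $r\downarrow\chi(F,D)$.

(b) Apply Lemma 2.1 to $K_m=Q_{\delta_m}(F,D)$, and take one half of the function given by Proposition 2.2. △

We now state the main result of this section. No compactness is assumed in it.

**Theorem 3.2** *Let $X$ and $Y$ be Banach spaces, let $F$ be Lipschitzian near $\bar x$, and put $\kappa=\kappa(F)$.*

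*(a) Let $g$ be Lipschitzian near $\bar y$ with constant $\ell$, and let $\eta=2\ell\kappa$. Then*

$$\partial_C(g\circ F)(\bar x)\subset\overline{\rm co}^*\Big(\bigcup_{y^*\in\partial_Cg(\bar y)}\partial_C(y^*F)(\bar x)\Big)+\eta B^*.\tag{3.2}$$

*If $X$ and $Y$ are Asplund, then for every $\epsilon\ge0$,*

$$\hat\partial_\epsilon(g\circ F)(\bar x)\subset\bigcup_{y^*\in\hat\partial g(\bar y)}\hat\partial_{\epsilon+\eta}(y^*F)(\bar x).\tag{3.3}$$

*(b) Conversely, let $\eta\ge0$. Suppose that (3.2) holds for all convex $g$ with Lipschitz constant $1$, or that $X$ is Asplund and (3.3) holds for all such $g$ and some fixed $\epsilon\ge0$. Then $\eta\ge2^{-8}\kappa$.*

*(c) If $X$ is Asplund and $Y$ is a Hilbert space, then (3.3) holds with $\eta=\ell\kappa$, and the conclusion of (b) improves to $\eta\ge\kappa$.*

**Proof.** (a) Taking $D=\{v\}$ in (3.1), with $\|v\|\le1$, gives

$$(g\circ F)^\circ(\bar x;v)\le\sup_{y^*\in\partial_Cg(\bar y)}(y^*F)^\circ(\bar x;v)+2\ell\kappa.$$

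This is (3.2), expressed through support functions.

For (3.3) we follow the scheme of [18, Theorem 3.5], replacing its compactness argument by an estimate. By (1.3) we may take $\epsilon=0$. Let $x_n\to\bar x$ and let $x_n^*\in\partial^F(g\circ F)(x_n)$ converge weak\* to $x^*$. Then $(x_n^*,0)$ is a Fréchet subgradient at $(x_n,F(x_n))$ of the sum of $(x,y)\mapsto g(y)$ and the indicator function of the graph of $F$.

Since $F$ is Lipschitzian, $(u^*,-w^*)$ is a Fréchet normal to the graph at $(u,F(u))$ exactly when $u^*\in\partial^F(w^*F)(u)$. The fuzzy sum rule in $X\times Y$ therefore provides $u_n\to\bar x$, $y_n\to\bar y$ and

$$y_n^*\in\partial^Fg(y_n),\qquad u_n^*\in\partial^F(w_n^*F)(u_n),\qquad\|u_n^*-x_n^*\|+\|w_n^*-y_n^*\|\to0.$$

We may assume that $y_n^*$ converges weak\* to some $y^*$, which then belongs to $\hat\partial g(\bar y)$. The sequence $e_n^*=w_n^*-y^*$ is weak\* null, and $\limsup\|e_n^*\|\le2\ell$.

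Apply the fuzzy sum rule to $w_n^*F=y^*F+e_n^*F$. We obtain $u_n',u_n''\to\bar x$ and

$$p_n^*\in\partial^F(y^*F)(u_n'),\qquad q_n^*\in\partial^F(e_n^*F)(u_n''),\qquad\|u_n^*-p_n^*-q_n^*\|\to0.$$

Along a subsequence, $p_n^*$ converges weak\* to some $p^*\in\hat\partial(y^*F)(\bar x)$, and $q_n^*$ converges weak\* to $x^*-p^*$.

Let $\|v\|\le1$ and $r>\kappa$. Choose $\delta>0$ and a finite set $A$ with $Q_\delta(F,\{v\})\subset A+rB_Y$. For large $n$,

$$\langle q_n^*,v\rangle\le\sup_{y\in Q_\delta(F,\{v\})}\langle e_n^*,y\rangle\le\max_{y\in A}\langle e_n^*,y\rangle+r\|e_n^*\|.$$

Consequently

$$\|x^*-p^*\|\le\kappa\limsup\|e_n^*\|\le2\ell\kappa,\tag{3.4}$$

and (1.3) yields (3.3).

(b) By (1.2) and (1.3), either hypothesis implies that

$$|g\circ F|_{\{v\}}\le\sup_{y^*\in\partial g(\bar y)}|y^*F|_{\{v\}}+\eta\qquad(\|v\|\le1)\tag{3.5}$$

for all convex $g$ with Lipschitz constant $1$. Now apply Theorem 3.1(b).

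(c) In a Hilbert space, weak convergence gives $\|y_n^*-y^*\|^2=\|y_n^*\|^2-\|y^*\|^2+o(1)$. Hence $\limsup\|e_n^*\|\le\ell$ in (3.4).

Conversely, let $\|v\|\le1$ and $0<c<\chi(F,\{v\})$. The last assertions of Lemma 2.1 and Proposition 2.2 give a convex $g$ with Lipschitz constant $1$, such that $\partial g(\bar y)=\{0\}$ and $|g\circ F|_{\{v\}}\ge c$. Then (3.5) gives $\eta\ge c$. △

**Corollary 3.3** *Let $X$ and $Y$ be Banach spaces and let $F$ be Lipschitzian near $\bar x$. The following are equivalent:*

*(i) $F$ is strictly Lipschitzian at $\bar x$;*

*(ii) (1.1) holds for $\partial_A$ and every $g$ that is Lipschitzian near $\bar y$;*

*(iii) (1.1) holds for $\partial_A$ and every continuous convex $g$;*

*(iv) (3.2) holds with $\eta=0$ for every continuous convex $g$.*

*If $X$ and $Y$ are Asplund and $\epsilon\ge0$ is fixed, they are also equivalent to (3.3) with $\eta=0$, either for all $g$ that are Lipschitzian near $\bar y$ or for all continuous convex $g$.*

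**Proof.** The implication (i)⇒(ii) is the chain rule of [14], combined with the equivalence of definitions in [22]. Clearly (ii) implies (iii), and taking closed convex hulls gives (iv). The remaining assertions follow from Theorem 3.2. △

The class introduced in [18] also has an exact description in terms of calculus.

**Corollary 3.4** *Let $X$ and $Y$ be Banach spaces and let $F$ be Lipschitzian near $\bar x$. The following are equivalent:*

*(i) $F$ is strictly compactly Lipschitzian at $\bar x$;*

*(ii) for every continuous convex $g$,*

$$\operatorname{lip}(g\circ F)(\bar x)\le\sup_{y^*\in\partial g(\bar y)}\operatorname{lip}(y^*F)(\bar x);$$

*(iii) for every Lipschitzian curve $\gamma:\mathbb R\to X$ with $\gamma(0)=\bar x$, the mapping $F\circ\gamma$ satisfies the chain rules (ii)–(iv) of Corollary 3.3 at $0$.*

**Proof.** Theorem 3.1 with $D=B_X$ shows that (i) and (ii) are equivalent. The difference quotients of $F\circ\gamma$ are bounded multiples of those of $F$, so (i) implies (iii).

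Suppose that (i) fails. There are $x_n\to\bar x$ and $h_n\to0$ such that the quotients $(F(x_n+h_n)-F(x_n))/\|h_n\|$ have no convergent subsequence. We may assume that $\sum(\|x_n-\bar x\|+\|h_n\|)<\infty$. The polygonal line through $x_1,x_1+h_1,x_2,x_2+h_2,\dots$ has finite length and ends at $\bar x$. Parametrize it by arc length measured from $\bar x$, and extend it by constants. For this curve $\gamma$, the mapping $F\circ\gamma$ is not strictly Lipschitzian at $0$. By Corollary 3.3, (iii) fails. △

We close this section by determining how far the reflexivity assumption in [18, Proposition 3.4] can be relaxed. That proposition concerns the following conditions, imposed on all sequences $x_n\to\bar x$, $y_n^*\stackrel{w^*}{\to}0$ and $x_n^*\in\partial^F(y_n^*F)(x_n)$:

$$({\rm W})\quad x_n^*\stackrel{w^*}{\to}0;\qquad\qquad({\rm S})\quad\|x_n^*\|\to0.$$

A bounded subset of $Y$ is *limited* if every weak\* null sequence in $Y^*$ tends to zero uniformly on it. The space $Y$ is *Gelfand–Phillips* if all its limited sets are relatively compact.

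**Proposition 3.5** *Let $X$ be Asplund and let $Y$ be Gelfand–Phillips. Then (W) implies that $F$ is strictly Lipschitzian at $\bar x$, and (S) implies that it is strictly compactly Lipschitzian there. If $Y$ is not Gelfand–Phillips, both implications fail for $X=\mathbb R$.*

**Proof.** Take $D=\{v\}$ in case (W) and $D=B_X$ in case (S). Let $y_n\in Q_{\delta_n}(F,D)$ with $\delta_n\downarrow0$, and let $v_n$ be the corresponding directions.

If $\{y_n\}$ is not limited, there are $c>0$, a weak\* null sequence $(z_k^*)$ and indices $n_k\to\infty$ with $\langle z_k^*,y_{n_k}\rangle\ge c$. The mean value inequality gives $u_k\to\bar x$ and $x_k^*\in\partial^F(z_k^*F)(u_k)$ with $\langle x_k^*,v_{n_k}\rangle\ge c/2$. This contradicts the hypothesis. So $\{y_n\}$ is limited, hence relatively compact.

Now let $(y_n)$ be a limited sequence without a convergent subsequence. Put $F(t)=\int_0^t\xi(s)\,ds$, where $\xi=y_n$ on $(2^{-n},2^{1-n}]$ and $\xi=0$ elsewhere. The function $y^*F$ has Lipschitz constant $\sup_n|\langle y^*,y_n\rangle|$, so (W) and (S) hold at $0$. The $y_n$ are difference quotients of $F$ on intervals shrinking to $0$, so $F$ is not strictly Lipschitzian there. △

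## 4. Factorization of strictly compactly Lipschitzian mappings

A Banach space $Y$ has the *compact approximation property* if, for every compact $K\subset Y$ and every $\eta>0$, there is a compact linear operator $S$ on $Y$ with $\|Sy-y\|\le\eta$ on $K$. Following [12], we call a mapping $H$ *Lipschitz compact* if its slopes $(H(x)-H(x'))/\|x-x'\|$ form a relatively compact set.

**Theorem 4.1** *For a Banach space $Y$, the following are equivalent:*

*(i) $Y$ has the compact approximation property.*

*(ii) For every Banach space $X$, every $F:X\to Y$ that is strictly compactly Lipschitzian at $\bar x$ can be written near $\bar x$ as $F=H+R$, where $H$ is Lipschitz compact and $\operatorname{lip}R(\bar x)=0$.*

*(iii) Every such $F$ can be written near $\bar x$ as $G\circ F_0$. Here $F_0$ is a Lipschitzian mapping into a Banach space $Z$, and $G$ is strictly differentiable at $F_0(\bar x)$ with compact derivative.*

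*In (iii) one can take $Z=X\times W$ with $W$ reflexive. If (i) fails, then (ii) and (iii) fail for a space $X$ which is an $\ell_2$-sum of spaces isomorphic to $Y$.*

**Proof.** (i)⇒(ii). Assume that $\bar x=0$ and $F(0)=0$. The closures of the sets $Q_\delta(F,B_X)$ decrease with $\delta$, and their measures of noncompactness tend to zero. Hence their intersection $K$ is compact, and for every $r>0$ the slopes of $F$ near $0$ lie in $K+rB_Y$ (compare [18, Proposition 3.2]).

Choose compact operators $S_n$ with $\|S_ny-y\|\le2^{-n}$ on $K$. Then choose $\delta_n\downarrow0$ so that $(I-S_n)F$ has Lipschitz constant $2^{1-n}$ on $\delta_nB_X$. No bound on $\|S_n\|$ is needed, because $\delta_n$ is chosen after $S_n$.

Let $\rho_n$ be the radial retraction onto $\delta_nB_X$, which has Lipschitz constant $2$. Define

$$H=S_1F\circ\rho_1+\sum_{n\ge1}(S_{n+1}-S_n)F\circ\rho_{n+1}.$$

The $n$-th term of the series vanishes at $0$, is Lipschitz compact, and has Lipschitz constant at most $2^{3-n}$. So the series converges and $H$ is Lipschitz compact. On $\delta_NB_X$ the first terms telescope:

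$$F-H=(I-S_N)F-\sum_{n\ge N}(S_{n+1}-S_n)F\circ\rho_{n+1}.$$

This has Lipschitz constant at most $2^{1-N}+2^{4-N}$ there. Hence $\operatorname{lip}(F-H)(0)=0$.

(ii)⇒(iii). We may assume that $H(\bar x)=0$. Let $C$ be a compact absolutely convex set containing the slopes of $H$. The construction of Davis, Figiel, Johnson and Pełczyński [7] gives a reflexive space $W$ and an injective compact operator $J:W\to Y$ with $C\subset J(B_W)$. Then $J^{-1}H$ is Lipschitzian. Take

$$F_0(x)=(x,J^{-1}H(x)),\qquad G(x,w)=R(x)+Jw.$$

The strict derivative of $G$ at $F_0(\bar x)$ is the compact operator $(x,w)\mapsto Jw$.

(iii)⇒(ii). Take $H=G'(F_0(\bar x))\circ F_0$.

(ii)⇒(i). Let $K\subset Y$ be compact and absolutely convex. Let $Z_n$ be the space $Y$ with the equivalent norm whose unit ball is $K+n^{-1}B_Y$. Such renormings are used in the linear theory of measures of noncompactness; see [1]. Let $X$ be the $\ell_2$-sum of the $Z_n$.

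Put $r_n=8^{-n}$. Let $\varphi_n$ equal $1$ on $[2r_n,3r_n]$, vanish outside $[r_n,4r_n]$, and be affine on the two remaining intervals. Define

$$F(x)=\sum_n\varphi_n(\|x\|)\,x_n\in Y,\qquad x=(x_n)\in X.$$

At most one term is nonzero at each point. Regarded as a mapping into $Z_n$, the $n$-th term has Lipschitz constant $5$. Therefore the slopes of $F$ on $4r_NB_X$ lie in $10(K+N^{-1}B_Y)$. Thus $F$ is strictly compactly Lipschitzian at $0$.

Write $F=H+R$ as in (ii), and fix $\eta>0$. Choose $n$ so large that, on $4r_nB_X$, the decomposition holds, $R$ has Lipschitz constant $\eta$, and the slopes of $H$ lie in a compact absolutely convex set $C$. Identify $Z_n$ with its copy in $X$ and choose $z_0\in Z_n$ of norm $5r_n/2$. Then $F(z)=z$ whenever $z\in Z_n$ and $\|z-z_0\|_{Z_n}\le r_n/2$.

We linearize $H$ by averaging. Given a finite dimensional subspace $E\subset Z_n$, take a smooth probability density $\vartheta$ on $E$ supported in the ball of radius $r_n/4$. The mapping

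$$z\mapsto\int_E\vartheta(e)\,H(z_0+z+e)\,de$$

is smooth near the origin of $E$. Its derivative $S_E:E\to Y$ at the origin satisfies

$$S_Ez\in\|z\|_{Z_n}C,\qquad\|S_Ez-z\|_Y\le\eta\|z\|_{Z_n},\tag{4.1}$$

because the difference quotients satisfy these relations.

Set $S_Ez=0$ for $z\notin E$. By Tychonoff's theorem, the net $(S_E)$ has a pointwise cluster point $S$. This mapping is linear and satisfies (4.1) on all of $Z_n$. So $S$ is a compact operator on $Y$. Since $K$ lies in the unit ball of $Z_n$, we get $\|Sy-y\|\le\eta$ on $K$.

This proves (i). Only the space $X$ constructed here was used, which gives the last assertion. △

**Corollary 4.2** *(a) Let $Y$ be any Banach space and let $j:Y\to\ell_\infty(\Gamma)$ be a linear isometry. Then $F$ is strictly compactly Lipschitzian at $\bar x$ if and only if $j\circ F$ has a factorization as in Theorem 4.1(iii).*

*(b) For $1<p<2$ there is a strictly compactly Lipschitzian mapping at $0$, from a separable reflexive space into a closed subspace of $\ell_p$, which has no such factorization with values in that subspace.*

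**Proof.** A mapping of the form $H+R$ in Theorem 4.1(ii) is strictly compactly Lipschitzian, and $j$ preserves and reflects this property. Since $\ell_\infty(\Gamma)$ has the approximation property, (a) follows.

For (b), use Szankowski's subspaces of $\ell_p$ without the compact approximation property (see [15, Section 1.g]). An $\ell_2$-sum of separable reflexive spaces is separable and reflexive. △

The domain in (b) depends on the target. We do not know whether factorization can fail when the domain is a Hilbert space.

## 5. Application to superposition operators and optimality conditions

For superposition operators, the least error in the chain rule can be computed. Let $\varphi:\mathbb R\to\mathbb R$ be Lipschitzian and define $F(x)=\varphi\circ x$ on $X=Y=L^2[0,1]$. Let $m(s)$ and $w(s)$ be the midpoint and the half-length of the interval $\partial_C\varphi(\bar x(s))$. These functions are measurable, because the endpoints of $\partial_C\varphi$ are semicontinuous.

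**Theorem 5.1** *For this operator and any $\epsilon\ge0$, the least $\eta$ such that (3.3) holds for all $g$ with Lipschitz constant $1$ is $\|w\|_\infty$. In particular, the exact chain rule holds for all Lipschitzian $g$ if and only if $\varphi$ is strictly differentiable at $\bar x(s)$ for almost every $s$.*

**Proof.** By Theorem 3.2(c), it suffices to prove that $\chi(F,\{v\})=\|wv\|_2$ for each $v$.

Let $x_n\to\bar x$ and $t_n\downarrow0$, and let $y_n$ be the corresponding quotients in the direction $v$. Along a subsequence, $x_n\to\bar x$ almost everywhere. Then $\limsup|y_n-mv|\le w|v|$ almost everywhere, and the functions $|y_n|$ are dominated by a multiple of $|v|$. Hence $\limsup\|y_n-mv\|_2\le\|wv\|_2$ along this subsequence. This shows that $\chi(F,\{v\})\le\|wv\|_2$.

For the reverse inequality, fix $\delta,\gamma>0$ and write $\varphi[q,h]=(\varphi(q+h)-\varphi(q))/h$. For $0<t\le\delta$, let $E_t$ be the set of $s$ with $v(s)\ne0$ for which there are rationals $q^+,q^-$ such that

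$$|q^\pm-\bar x(s)|<\delta,\qquad\varphi[q^+,tv(s)]-\varphi[q^-,tv(s)]>2w(s)-2\gamma.$$

The endpoints of $\partial_C\varphi(\bar x(s))$ are limits of derivatives of $\varphi$ at nearby points. So each $s$ with $v(s)\ne0$ belongs to $E_t$ for all small $t$.

Choose the first admissible pair in a fixed enumeration. This defines measurable functions $x^\pm$ on $E_t$, which we set equal to $\bar x$ elsewhere. Their quotients $y^\pm$, with step $t$ and direction $v$, lie in $Q_\delta(F,\{v\})$. Mixing $x^+$ and $x^-$ according to the sign of the Rademacher function $r_n$ shows that this set also contains

$$\tfrac12(y^++y^-)+r_nu,\qquad\text{where }u=\tfrac12(y^+-y^-).$$

The sequence $(r_nu)$ is weakly null and has constant norm $\|u\|_2$. In a Hilbert space, a ball of smaller radius contains only finitely many of its terms. Thus

$$\chi(Q_\delta(F,\{v\}))\ge\|u\|_2\ge\|(w-\gamma)_+\,v\,1_{E_t}\|_2.$$

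Let $t$, then $\gamma$, then $\delta$ tend to zero. △

For example, take $F(x)=\max\{x,0\}$. The least error is $1/2$ at every $\bar x$ that vanishes on a set of positive measure.

Finally, consider the problem

$$\min f(x)\quad\text{s.t.}\quad F(x)\in-S,\tag{CP}$$

where $S\ne Y$ is a closed convex cone with dual cone $S^*$. As in [18], a feasible point $\bar x$ is a *local $\epsilon\|\cdot\|$-solution* if $f(x)\ge f(\bar x)-\epsilon\|x-\bar x\|$ for all feasible $x$ near $\bar x$. When $S$ has nonempty interior, Theorem 3.2 gives a multiplier rule with no compactness assumption on $F$.

**Corollary 5.2** *Let $X$ and $Y$ be Asplund, let $f$ and $F$ be Lipschitzian near $\bar x$, and let $e\in Y$ satisfy $e+B_Y\subset S$. If $\bar x$ is a local $\epsilon\|\cdot\|$-solution of (CP), there are $\mu\in[0,1]$ and $y^*\in S^*$ with $\langle y^*,e\rangle=1$ such that*

$$0\in\mu\,\hat\partial_\epsilon f(\bar x)+(1-\mu)\,\hat\partial_{2\kappa(F)}(y^*F)(\bar x),\qquad(1-\mu)\langle y^*,F(\bar x)\rangle=0.$$

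**Proof.** The function $g(y)=\inf\{r:re-y\in S\}$ is sublinear, has Lipschitz constant $1$, and is nonpositive exactly on $-S$. Its subdifferential is

$$\partial g(\bar y)=\{y^*\in S^*:\langle y^*,e\rangle=1,\ \langle y^*,\bar y\rangle=g(\bar y)\}.$$

The point $\bar x$ is a local minimizer of

$$\max\{f-f(\bar x)+\epsilon\|\cdot-\bar x\|,\ g\circ F\}.$$

The maximum and sum rules for the limiting subdifferential [16, Section 3.2.1] give $\mu\in[0,1]$ with $(1-\mu)g(\bar y)=0$ and

$$0\in\mu\big(\hat\partial f(\bar x)+\epsilon B^*\big)+(1-\mu)\,\hat\partial(g\circ F)(\bar x).$$

It remains to apply (1.3) and (3.3). △

For $\kappa(F)=0$ this is an exact multiplier rule of the type given in [8] and [18].
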